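# Beyond 1 − 1/e: Local Search and Correlated Rounding for Shared-Route Planning Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ridesharing platform must divide its requests among its vehicles so that the total revenue is large. For vehicles of capacity at most $C$, Zeng, Tong, Song and Chen gave the approximation ratio $1/(2-0.5/C)$, and known LP rounding gives $1-1/e$. We present two algorithms that run in polynomial time for every fixed $C\ge2$. Both allow each vehicle to have its own feasible request groups. Both also allow a fare to depend on the vehicle and the co-riders, provided that removing a rider never lowers another rider's fare. The first is deterministic and has ratio $(C+1)/(2C)-\epsilon$ for any fixed $\epsilon>0$. This is $3/4-\epsilon$ for $C=2$ and $2/3-\epsilon$ for $C=3$. The second is randomized and has expected ratio $1-1/e+c\sqrt{\ln C/C}$, where $c>0$ is a very small absolute constant. Unless NP = RP, the order of this additive term is optimal, even with one depot and unit fares.

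## 1. INTRODUCTION

In the shared-route planning query (SRPQ) problem, each vehicle picks up a small group of passengers and delivers them before their deadlines. The platform collects their fares. Zeng et al. [1] let the vehicles take their most profitable remaining groups one by one. Their ratio is $0.5$ for any order of the vehicles and $1/(2-0.5/C)$ for a random order.

SRPQ is also a separable assignment problem, so the algorithm of Fleischer et al. [2] achieves $1-1/e$. To our knowledge, this is the best published guarantee for SRPQ. The existing results have two limitations.

**Limitation 1.** Real vehicles have few seats, but the ratio $1-1/e$ is the same for two seats as for a thousand.

**Limitation 2.** Ratios above $1-1/e$ are known for maximum coverage with small sets [8], which corresponds to identical vehicles and fixed fares. In a real fleet, vehicles reach different requests, and fares may be discounted for sharing.

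Our **contributions** are as follows (see Table 1). Throughout, $g=\sqrt{\ln C/C}$.

- A local search achieves $(C+1)/(2C)-\epsilon$, which exceeds $1-1/e$ for $C=2,3$ (Theorem 2).
- A correlated LP rounding achieves $1-1/e+\Omega(g)$ in expectation for every $C\ge2$ (Theorem 3).
- The ratio $1-1/e+O(g)$ cannot be exceeded unless NP = RP (Theorem 1).

Both algorithms take polynomial time for fixed $C$ and $\epsilon$. They handle heterogeneous vehicles and the monotone fares of Definition 2.

**Table 1: Existing and proposed guarantees**

| Method | General $C$ | $C=2$ | $C=3$ |
|---|---|---|---|
| Random greedy [1] | $1/(2-0.5/C)$ | 0.571 | 0.545 |
| Independent rounding [2] | $1-1/e$ | 0.632 | 0.632 |
| Theorem 2 | $(C+1)/(2C)-\epsilon$ | $3/4-\epsilon$ | $2/3-\epsilon$ |
| Theorem 3 | $1-1/e+\Omega(g)$ | $>1-1/e$ | $>1-1/e$ |

Sec. 2 defines the problem and proves its hardness. Sec. 3 presents the baseline and the local search, and Sec. 4 presents the rounding. Sec. 5 discusses related work and Sec. 6 concludes.

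## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

Travel times satisfy the triangle inequality. Each of $m$ vehicles has an initial location and a capacity of at most $C$. Each of $n$ requests has an origin, a destination, a release time and a deadline.

**Definition 1 (Option).** *A group $S$ of requests is feasible for vehicle $w$ if $|S|$ is at most its capacity and some route of $w$ serves all of $S$ on time. We call the pair $(w,S)$ an option, denote it by $S$, and write $S\in w$.*

Every subset of a feasible group is feasible, including the empty set.

**Definition 2 (Monotone Fares).** *Request $r$ pays $p(S,r)\ge0$ when served by option $S$. The fares are monotone if $p(S',r)\ge p(S,r)$ whenever $r\in S'\subseteq S$ and both options belong to the same vehicle.*

The model of [1] is the case in which $p(S,r)$ depends only on $r$.

### 2.2 Problem Definition and Hardness

**Definition 3 (SRPQ Problem).** *Choose one option per vehicle, with pairwise disjoint groups, to maximize the total fare. Each chosen group is served by its fastest feasible route.*

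**Hardness.** The problem is APX-hard [1]. We sharpen this by combining Feige's coverage gadget [4] and Trevisan's copy-and-sample reduction [6] with an embedding into a road network.

**Theorem 1.** *There is an absolute constant $c'$ such that, unless NP = RP, no randomized polynomial-time algorithm has expected ratio $1-1/e+c'g$ for any fixed $C\ge2$. This holds on undirected graphs with identical vehicles at one depot and unit fares.*

*Proof.* We may assume that $C$ is large, since otherwise a large $c'$ makes the ratio exceed 1.

A projection game is a left-regular bipartite graph whose edges carry maps from left labels to right labels. Its value is the largest fraction of edges on which a labeling is consistent. By the PCP theorem and parallel repetition [5], it is NP-hard to distinguish value 1 from value at most $C^{-7}$, with $Q=C^{O(1)}$ labels per vertex.

*(1) Sets.* Let $X$ be the left side and $k$ a constant fixed below. Create $k$ sets, called copies, for each pair $(x,a)$ of a left vertex and a label. Put $m=k|X|$ and $n=Cm$.

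Generate requests $1,\dots,n$ independently as follows. Choose a right vertex proportionally to its degree. Choose $C$ independent incident edges, with left ends $x_1,\dots,x_C$. Color the right labels independently and uniformly with $1,\dots,C$. For every $i$ and $a$, draw a random copy of $(x_i,a)$. The request joins that copy if the projection of $a$ along edge $i$ has color $i$.

A request joins at most $f=CQ$ sets. It joins a given set with probability at most $1/m$, and two given distinct sets with probability at most $C/(mk)$.

*(2) Road network.* Give the depot coordinate 0, the origin $o_r$ coordinate $r$, and the destination $d_r$ coordinate $n+r$. For each set $\{r_1<\dots<r_t\}$, add the path from the depot through $o_{r_1},\dots,o_{r_t},d_{r_1},\dots,d_{r_t}$. Edge lengths are coordinate differences. Request $r$ has release time 0 and deadline $n+r$. Discard requests in no set, and place $m$ vehicles of capacity $C$ at the depot. A vehicle can serve any at most $C$ requests of one set.

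*(3) Routes follow sets.* Call $r_0$ *bad* if there are distinct, cyclically increasing requests $r_0,\dots,r_{t-1}$, $t\ge2$, and sets $S_1,\dots,S_t$ with $r_{i-1},r_i\in S_i$ and $S_{t-1}\ne S_t$, where $r_t=r_0$. Exposing these requests in order gives
$$\Pr[r_0\text{ is bad}]\le\sum_{t\ge2}\frac{n^{t-1}}{(t-1)!}\Big(\frac fm\Big)^{t-2}\frac{f^2C}{mk}\le\frac{Cf\,e^{Cf}}k .$$
Choose $k$ so that this is at most $1/C$.

The deadline of its last delivery forces a feasible route to increase its coordinate along every edge. Suppose it serves a request $r$ that is not bad. Then its edges between $o_r$ and $d_r$ all come from one set, since otherwise merging consecutive edges from the same set would show that $r$ is bad. Every other served request has an endpoint between $o_r$ and $d_r$, so it belongs to that set. Hence the revenue is at most the best coverage by $m$ sets plus the number of bad requests.

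*(4) Value 1.* The $m$ copies of the pairs in a satisfying labeling cover all requests. Each has binomial size with mean at most $C$, so its expected excess over $C$ is at most $\sqrt C$. With probability at least 0.9, $OPT\ge(1-10/\sqrt C)n$.

*(5) Value at most $C^{-7}$.* Fix $m$ sets. For a random request, let $L_i$ contain the labels $a$ whose drawn copy of $(x_i,a)$ is among them. Then $\mathbb E|L_i|=1$, so all lists have size at most $C^2$ except with probability $1/C$.

Two given lists are this short and have intersecting projections with probability at most $C^{-3}$. Otherwise, label each left vertex by a random member of its list, and each right vertex by projecting such a label from a random neighbor. This gives expected value above $C^{-7}$.

When the projections are disjoint, the request is uncovered with probability at least $(1-1/C)^{\sum_i|L_i|}$. By Jensen's inequality, it is covered with probability at most $1-(1-1/C)^C+2/C$. Apply Hoeffding's inequality, a union bound over the at most $(eQ)^m$ choices of sets, and step (3). With probability at least 0.8, $OPT\le(1-1/e+O(g))n$.

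The assumed algorithm would distinguish the two cases. This gives NP ⊆ BPP, and hence NP = RP. □

## 3. A TWO-PHASE FRAMEWORK

### 3.1 Overview

As in [1], the first phase lists all options and their fastest routes, in $O(mn^C)$ time for fixed $C$. The second phase selects the options. If selected groups overlap, each request stays in the option where it pays the most. By monotonicity, the resulting deletions lower no remaining fare.

### 3.2 Existing Baseline

The configuration LP maximizes $\sum_Sx_S\sum_{r\in S}p(S,r)$ subject to $x\ge0$, $\sum_{S\in w}x_S=1$ and $\sum_{S\ni r}x_S\le1$. Fix an optimal $x$, of value $LP\ge OPT$. The baseline [2] lets the vehicles draw independently from $x$.

We need a refinement of its analysis. Let $y_{wr}(\theta)$ be the $x$-mass of the options of $w$ in which $r$ pays more than $\theta$. Put $y_r(\theta)=\sum_wy_{wr}(\theta)$ and
$$\Delta_r=\int_0^\infty\Big(y_r(\theta)(1-y_r(\theta))+\sum_wy_{wr}(\theta)^2\Big)d\theta,\qquad\Delta=\sum_r\Delta_r .$$
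For nonnegative numbers with $y=\sum_wy_w\le1$,
$$\prod_w(1-y_w)\le e^{-y-\frac12\sum y_w^2}\le e^{-y}-\tfrac18\sum_wy_w^2.\tag{1}$$
Also $1-e^{-y}\ge(1-1/e)y+y(1-y)/(2e)$. Integrating over $\theta$, the baseline earns in expectation at least
$$(1-1/e)LP+\Delta/8.\tag{2}$$

### 3.3 Our Solution for Small Capacities

**Basic Idea.** Call a highest-paying request of a group its *head*. We count the head in full and the other requests at half value. In the analysis, a vehicle that loses its head almost always receives its optimal group in the same move.

**Algorithm Details.** Let $\phi(S)=\frac12\big(\sum_{r\in S}p(S,r)+\max_{r\in S}p(S,r)\big)$, with $\phi(\emptyset)=0$. Put $k=\lceil2/\epsilon\rceil$ and start with empty groups. A move gives new disjoint feasible groups to at most $2C^k$ vehicles and removes those requests from all other vehicles. Apply moves while one raises the sum of $\phi$ by more than $p_{\max}/(km)$, where $p_{\max}\le OPT$ is the largest fare in any option.

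**Complexity Analysis.** There are at most $kCm^2$ moves, and each is found by enumeration in polynomial time.

**Theorem 2.** *For fixed $C\ge2$ and $\epsilon>0$, and monotone fares, this algorithm has ratio at least $(C+1)/(2C)-\epsilon$.*

*Proof.* Let $A_w$ and $O_w$ be the final and optimal groups. Draw an arc $v\to w$ if the head of $A_v$ lies in $O_w$. Out-degrees are at most 1 and in-degrees at most $C$.

Set aside one arc from each cycle, leaving rooted trees. Cut the arcs whose tails have depth congruent to a uniformly random residue modulo $k$, and restore the arcs set aside. Each arc is cut with probability at most $1/k$. Each resulting component has at most $2C^k$ vehicles.

For each component, consider the move that gives its vehicles their optimal groups. Let $A_v$ earn $P_v$, of which its head pays $H_v$. In the move of its own component, $v$ gives up $\phi(A_v)=(P_v+H_v)/2$. Over all other moves it loses at most $(P_v-H_v)/2$, plus $H_v$ if its arc was cut. Summing local optimality over the components and taking expectations gives
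$$\sum_w\phi(O_w)\le(1+1/k)\,ALG+OPT/k .$$
A head pays at least a $1/C$ share of its group's revenue, so the left side is at least $\frac{C+1}{2C}OPT$. □

## 4. OUR ROUNDING APPROACH

We let some vehicles draw first. The others then favor options with unusually many uncovered requests. Sec. 4.1 normalizes the instance, and Sec. 4.2 defines the signals to which vehicles respond. Sec. 4.3 treats heavily overlapping options by a small linear response. Sec. 4.4 treats the remaining case by a multiplicative response. Sec. 4.5 combines them.

We write $X\lesssim Y$ for $X=O(Y)$. Implicit constants may depend on parameters $\gamma,\ell,j,J$, which are eventually fixed absolute constants.

### 4.1 Normalization

Put $y_{wr}=\sum_{S\in w,\,S\ni r}x_S$ and $y_r=\sum_wy_{wr}$. Let $p_r=\inf\{\theta\ge0:y_r(\theta)<1/2\}$ be the median fare. Keep $r$ if $p_r>0$ and all $y_{wr}\le1/2$. Kept requests satisfy
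$$y_{wr}\le1/2\le y_r\le1.$$
Write $\langle f\rangle=\sum p_rf_r/\sum p_r$, summing over kept requests. The *gain* of a random choice of options is $\langle e^{-y_r}-\Pr[r\text{ is uncovered}]\rangle$.

**Lemma 1.** *Suppose a rounding has gain at least $G\in[0,1/e]$ and selects every $S$ with probability at most $2x_S$. Then either it or the baseline has expected revenue at least $(1-1/e+G/177)LP$.*

*Proof.* By the choice of $p_r$, both $\int_{p_r}^\infty y_r(\theta)d\theta$ and
$$\sum_{S\ni r}x_S(p_r-p(S,r))_+=\int_0^{p_r}(y_r-y_r(\theta))\,d\theta$$
are at most $2\Delta_r$. If $y_{wr}>1/2$, every $\theta<p_r$ has $1-y_r(\theta)\ge1/4$ or $y_{wr}(\theta)\ge1/4$, so $p_r\le16\Delta_r$. Hence $\sum_{\rm kept}p_ry_r\ge LP-18\Delta$.

Collecting actual fares instead of median fares loses at most $4\Delta$ in expectation. The rounding therefore earns at least $(1-1/e+G)LP-22\Delta$. Compare this with (2). □

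If no request is kept, then $LP\le18\Delta$ and the baseline suffices. From now on, we ignore requests that are not kept.

**Basic Concepts.** Define the overlaps
$$\rho^w_{rr'}=\sum_{S\in w,\ S\ni r,r'}x_S,\quad\rho=\sum_w\rho^w,\quad\nu_{rr'}=\sum_wy_{wr}y_{wr'},\quad\kappa=\frac{\rho+\nu}2,\quad\mu_{rr'}=\nu_{rr'}+\max_w\rho^w_{rr'}.$$
For a set $G$ of vehicles, put $\rho^G=\sum_{w\in G}\rho^w$ and $u^G_r=\prod_{w\in G}(1-y_{wr})\ge1/4$. Write $u_r$ when $G$ is the whole fleet.

The matrix $\kappa$ has entries in $[0,1]$, diagonal at least $1/4$, and row sums at most $C$. It is positive semidefinite, as is each entrywise power $\kappa^{\circ i}$. With $\kappa_r$ its row $r$, let
$$q_r=\nu_{rr},\qquad\varepsilon_r=q_r+\|\kappa_r\|_2^2/C,\qquad h_r(i)=\sum_{r'}\kappa_{rr'}^i\,p_{r'}/p_r .$$
We will use
$$\mu_{rr'}\le2\min(\kappa_{rr'},\sqrt{q_{r'}}),\qquad\sum_{r'}\mu_{rr'}^2\le4Cq_r,\qquad\sum_{r,r'}|c_rc_{r'}|\kappa_{rr'}^i\le\sum_rc_r^2h_r(i).\tag{3}$$
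The second bound follows from $\nu_{rr'}^2\le\sum_wy_{wr}^2y_{wr'}$ and $(\rho^w_{rr'})^2\le y_{wr}\rho^w_{rr'}$. The third is weighted AM–GM.

Finally, distribute the vehicles independently and uniformly among $O(1)$ classes. For distinct classes $G_1,\dots,G_i$, even conditionally on the class of one vehicle,
$$\mathbb E\prod_{a=1}^i\rho^{G_a}_{rr'}\gtrsim\big(\rho_{rr'}-i\max_w\rho^w_{rr'}\big)_+^i\ge\Omega(\kappa_{rr'}^i)-O(\mu_{rr'}^i).\tag{4}$$
To see this, expand the product and retain tuples of distinct vehicles that avoid the conditioned one.

### 4.2 Definition of Signals

**Definition 4 (Signal).** *Fix disjoint classes $G_1,\dots,G_j$. Each of their vehicles independently draws a real and a dummy option from $x$, and selects the real one. Let $U^i_r$ and $\tilde U^i_r$ indicate that $r$ is missed by the real and by the dummy options of $G_i$. Put $U_r=\prod_iU^i_r$. The signal of $r$ is $s_r=\prod_i(U_r^i-\tilde U_r^i)$.*

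Below, subscripts $1,2,3,4$ denote arbitrary requests, possibly equal.

**Lemma 2.** *The signals have the following properties.*

*(a) $|\mathbb Es_1s_2|,\ |\mathbb EU_1s_2|\lesssim\kappa_{12}^j$, and $\mathbb EU_1s_2\ge16^{-j}\prod_i\rho_{12}^{G_i}-O(\nu_{12}\kappa_{12}^{j-1})$.*

*(b) If $\ell$ is even and $j\ge\ell i$, then $\|\sum_rc_rs_r\|_\ell^2\lesssim\sum_rc_r^2h_r(i)$.*

*(c) Let $H=\kappa^{\circ i}$ with $j>3i$. Then*
$$|\mathrm{Cov}(U_r,s_1s_2)|\lesssim(\kappa_{r1}+\kappa_{r2})H_{12}+H_{r1}H_{r2}.$$
*If the indices range over a set on which $H$ has row sums at most $\Lambda$, then*
$$\mathrm{Var}\Big(\sum c_{12}s_1s_2\Big)\lesssim\Lambda^2\sum c_{12}^2+d^\top\kappa d,\qquad\text{where }d_1=\sum_2(|c_{12}|+|c_{21}|)H_{12}.$$

*Proof.* Let $f,f'$ be bounded functions of the real and dummy coverage indicators of request sets $I,I'$ in one class. Resample the vehicles one at a time, as in [14]. This writes $\mathrm{Cov}(f,f')$ as half the sum, over $v$, of the expected product of a change in $f$ and a change in $f'$ caused by resampling $v$. The product vanishes unless the four draws of $v$ meet both $I$ and $I'$. Thus
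$$|\mathrm{Cov}(f,f')|\lesssim\sum_{r\in I,\ r'\in I'}\kappa_{rr'}.\tag{5}$$

(a) Put $a_v=(1-y_{v1})(1-y_{v2})$. Then
$$\mathbb EU^i_1U^i_2=\prod_{v\in G_i}(a_v+\rho^v_{12}-y_{v1}y_{v2})\ge\prod_{v\in G_i}\big(a_v+(\rho^v_{12}-y_{v1}y_{v2})_+\big)-\nu_{12}.$$
Since $\prod a_v\ge1/16$, the covariance is at least $\rho^{G_i}_{12}/16-2\nu_{12}$. By (5), its absolute value is $O(\kappa_{12})$. Now $\mathbb EU_1s_2=2^{-j}\mathbb Es_1s_2$ is the product of these covariances.

(b) For $\ell$ requests, put $z=\min_a\max_{b\ne a}\kappa_{ab}$. Each difference $U^i_a-\tilde U^i_a$ has mean zero, so (5) gives $|\mathbb E\prod_as_a|\lesssim z^j$. The pairs with $\kappa_{ab}\ge z$ form a graph without isolated vertices. It contains a spanning forest $F$ of nontrivial stars, so $z^j\le\sum_F\prod_{ab\in F}\kappa^i_{ab}$.

Put $\sigma^2=|c|^\top\kappa^{\circ i}|c|$. Cauchy–Schwarz gives $(\kappa^{\circ i}|c|)_r\le\sigma$. On summing over requests, a star with $t$ vertices therefore contributes at most $\sigma^t$. The $\ell$-th moment is $O(\sigma^\ell)$, and (3) applies.

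(c) Each covariance is a difference of two products over the $j$ classes. For the first claim, corresponding factors differ by $O(\kappa_{r1}+\kappa_{r2})$. Each factor is $O(\kappa_{12}+\min(\kappa_{r1},\kappa_{r2}))$. Telescoping proves the claim. In the same way,
$$|\mathrm{Cov}(s_1s_2,s_3s_4)|\lesssim(\kappa_{13}+\kappa_{14}+\kappa_{23}+\kappa_{24})\sum_F\prod_{ab\in F}H_{ab}.$$
The forest $\{12,34\}$ contributes $O(d^\top\kappa d)$ to the variance. Every other forest contributes $O(\Lambda^2\sum c_{12}^2)$, by $2|c_{12}c_{34}|\le c_{12}^2+c_{34}^2$. □

### 4.3 Linear Response

**Algorithm Details.** The parameters are $j$ and coefficients $c_r\ge0$. Distribute the vehicles at random among $A,G_1,\dots,G_j$ and generate the signals. Put $D_S=\sum_{r\in S}c_rs_r$, and clip it to $[-\frac14,\frac14]$ to obtain $D'_S$. Each $w\in A$ independently selects $S$ with probability $x_S(1+D'_S-\sum_{T\in w}x_TD'_T)$.

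**Lemma 3.** *The probability that $r$ is uncovered is at most*
$$u_r-\sum_{r'}c_{r'}\big(\Omega(\kappa_{rr'}^{j+1})-O(\mu_{rr'}^{j+1})\big)+O\big(\mathbb ED^2+\max_S\mathbb E|D_S-D'_S|\big),$$
*where, given the partition, $D$ is a linear form in the signals with coefficients $O(\kappa_{rr'}c_{r'})$.*

*Proof.* Let
$$D=\sum_{w\in A}\sum_{S\in w}x_S\frac{\mathbf 1[r\in S]-y_{wr}}{1-y_{wr}}D_S=\sum_{r'}k_{r'}c_{r'}s_{r'}.$$
Here $|k_{r'}|\le4\kappa_{rr'}$ and $k_{r'}\ge\rho^A_{rr'}-2\nu_{rr'}$. Define $D'$ likewise from the $D'_S$. Then $|D'|\le1/2$, and hence $D'^2\le D^2+|D-D'|$.

Given the draws, $A$ misses $r$ with probability at most $u_r^Ae^{-D'}\le u_r^A(1-D+D^2+2|D-D'|)$. Multiply by $U_r$ and apply Lemma 2(a) and (4). Young's inequality absorbs the terms $O(\nu_{rr'}\kappa_{rr'}^j)$. □

**Lemma 4.** *Some linear response has gain $\Omega(\langle\varepsilon\rangle)=\Omega(1/C)$. Moreover, put $\delta=1/4000$ and fix $0<\gamma\le\delta$. There is a constant $J$ such that, for large $C$, one of the following holds.*

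*(i) One of $O(1)$ explicit linear responses has gain $\Omega(g)$.*

*(ii) $\langle\varepsilon\rangle\le g$, and $\langle\mathbf 1_{R^*}\rangle=1-o(1)$ for*
$$R^*=\{r:\ \varepsilon_r\le C^{-1/2+\gamma},\ \ h_r(3)\le C^{1/2-\delta},\ \ h_r(J)\le C^{7\gamma}\}.$$

*Proof.* First take $j=1$ and $c_r=\theta/C$ with $\theta\le1/4$. Nothing is clipped. Lemma 2(a) and the row sums of $\kappa$ give $\mathbb ED^2\lesssim\theta^2\|\kappa_r\|^2/C$. By (1), (3) and Lemma 3, request $r$ contributes at least
$$q_r/8-O(\theta q_r)+\big(\Omega(\theta)-O(\theta^2)\big)\|\kappa_r\|^2/C$$
to the gain. This is $\Omega(\varepsilon_r)$ for a small constant $\theta$. We may thus assume $\langle\varepsilon\rangle\le g$.

Next fix $i\ge2$ and $0<\lambda\le0.01$. Take an even $\ell\ge2/\lambda$ and put
$$j=\ell i,\qquad c_r=C^{-1/2-\lambda}h_r(i)^{-1/2}\,\mathbf 1[q_r\le C^{-1/4}].$$
Lemma 2(b) gives $\mathbb E|D_S-D'_S|\lesssim\mathbb E|D_S|^\ell\lesssim C^{-2}$ and $\mathbb ED^2\lesssim C^{-2\lambda}\varepsilon_r$. By (3), the $\mu$-terms total $O(C^{1-j/8})$. The gain is therefore at least
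$$\Omega(C^{-1/2-\lambda})\big\langle\mathbf 1[q\le C^{-1/4}]\,h(j+1)/\sqrt{h(i)}\big\rangle-o(g).$$
Either (i) holds or this average is at most $C^{2\lambda}$. In the latter case, Markov's inequality shows that all but an $o(1)$ share of the weight satisfies
$$h_r(\ell i+1)\le C^{3\lambda}\sqrt{h_r(i)}.\tag{6}$$
Since $\langle h(2)\rangle=\langle\|\kappa_r\|^2\rangle\le Cg$, the same is true of $h_r(2)\le C^{1/2+\gamma}$ and $\varepsilon_r\le C^{-1/2+\gamma}$.

With $\lambda=0.01$, $i=2$ and $\ell=200$, (6) gives $h_r(401)\le C^{0.3}$. Hölder's inequality then gives $h_r(3)\le h_r(2)^{398/399}h_r(401)^{1/399}\le C^{1/2-\delta}$.

Finally, iterate (6) with $\lambda=\gamma$, starting from $i=2$. After $t$ steps the bound is at most $C^{6\gamma+2^{-t}}$. This yields $J$. □

### 4.4 Multiplicative Response

Throughout this subsection, $C$ is large and case (ii) holds.

**Basic Idea.** To gain the factor $\sqrt{\ln C}$, some probabilities must change by a small power of $C$. Vehicles that see similar signals would then collide. We remove the large eigenvalues of their response covariance and cancel what remains with Gaussian noise.

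#### 4.4.1 Our Construction Algorithm

Put $K=\lceil C^{\delta/20}\rceil$. Write $X\lessapprox Y$ if $X\lesssim C^{b\gamma}Y$ for a numerical constant $b$ independent of all parameters. Fix $\gamma$ so small that these finitely many factors $C^{b\gamma}$ are at most $K^{1/10}$. Choose an even $\ell\ge\max(12/\gamma,240/\delta)$ and put
$$j=\ell J,\qquad\beta=c_0g,\qquad L=C^{1/2+16\gamma},\qquad\eta=C^{-1/4+17\gamma}.$$
The constant $c_0>0$ is chosen in Lemma 5.

Let $H=\kappa^{\circ2J}$ and $\Lambda=C^{7\gamma}$. The matrix $\kappa^{\circ J}$ is a Gram matrix of vectors of norm at most 1. By (3), its restriction to $R^*$ has operator norm at most $\Lambda$. Hence
$$\sum_{r'\in R^*}H_{rr'}\le\Lambda\quad\text{for every request }r.\tag{7}$$
Products of matrices indexed by requests are taken over $R^*$. For each option $S$, define
$$S^*=\Big\{r\in S\cap R^*:\sum_{r'\in S\cap R^*}(H\kappa H)_{rr'}\le L\Big\},\qquad a_{S,r}=\frac{p_r}{\sum_{r'\in S^*}p_{r'}\kappa_{rr'}^{j+1}}\lesssim1\quad(r\in S^*).$$
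For $r\in R^*$, the $x$-weighted sum of the tested quantity over $S\ni r$ is $\sum_{r'}\rho_{rr'}(H\kappa H)_{rr'}\le2\Lambda^2C^{1/2+\gamma}=o(L)$, by Cauchy–Schwarz. Markov's inequality and $H_{rr}\gtrsim1$ now give
$$\sum_Sx_S\sum_{r\in S^*}p_r\gtrsim\sum_rp_r,\qquad\sum_{r'\in S^*}\kappa_{rr'}\lesssim L\quad(r\in S^*).\tag{8}$$

**Algorithm Details.**

1. Distribute the vehicles at random among $A,B,G_1,\dots,G_j$ and generate the signals. Each $w\in A$ draws $K$ independent options from $x$, called its *rows*. Repeated draws count as different rows. The options of $B$ are the *columns*.

2. Freeze row $S$ if some $r\in S^*$ lies in more than $2K$ rows, or if $\sum_{S'\ne S}(\beta^2\mathbf 1_{S^*}^\top H\mathbf 1_{S'^*})^2>K^2C^{-1/2}$, summing over rows.

3. Put $Y(S,T)=\beta\sum_{r\in S^*\cap T}a_{S,r}s_r$ if $S$ is unfrozen and $|S^*\cap T|\le C^{8\gamma}L$. Otherwise put $Y(S,T)=0$.

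4. Write $\Gamma(Y)=2\sum_{v\in B}\mathrm{Cov}_{T\sim v}(Y(\cdot,T))$, where $T\sim v$ is a draw from $x$. Let $\mathbb E_s$ average over the draws that generate the signals. Let $N$ be the off-diagonal part of $\mathbb E_s\Gamma(Y)$, and let $\tau$ be 1 plus the largest diagonal entry of $\mathbb E_s\Gamma(Y)$. Let $\Pi$ project onto the eigenspaces of $N$ with eigenvalue above 1. Put $Z=(I-\Pi)Y$. Then $\bar\Gamma:=\mathbb E_s\Gamma(Z)\preceq\tau I$. Clip the entries of $Z$ to $[-\eta,\eta]$ to obtain $Z'$.

5. Each $v\in B$ draws a Poisson(1) number of pairs $(T,T')$ of independent options. It selects the $T$ of its first pair, or a fresh draw if it has no pair. Each pair defines $\xi_S=Z'(S,T')-Z'(S,T)$.

6. Draw a centered Gaussian vector $\chi$ with covariance $\tau I-\bar\Gamma$. Put
$$\omega_S=e^{\chi_S-\mathrm{Var}(\chi_S)/2}\prod_{\text{pairs}}(1+\xi_S).$$

7. Let $M=\Gamma(Z')-\bar\Gamma$. Call $w\in A$ *calm* if $|M_{SS'}|\le K^{-3}$ for all its rows $S,S'$. Let $\bar\omega_w$ be the average of $\omega$ over its rows. If $w$ is calm and $\bar\omega_w\le2$, it selects row $S$ with probability $(1+(\omega_S-\bar\omega_w)/2)/K$. Otherwise it selects a uniform row. These final selections are independent.

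Since $\mathbb E\omega_S=1$, each option is selected with probability at most $2x_S$.

**Lemma 5.** *Fix the partition and the rows. If $c_0$ is a small enough constant, then:*

*(a) $e^{\ell\tau}\lesssim K^{1/10}$.*

*(b) $Z(S,T)$ is a linear form in $(s_r)_{r\in T\cap R^*}$ with coefficients $O(\beta(\mathbf 1[r\in S^*]+t_{S,r}))$. Here $t_S\ge0$ accounts for $\Pi Y$, with $\|t_S\|_\infty\lesssim K^3C^{-1/2}$ and $\|t_S\|_2^2\lesssim C$.*

*(c) Clipping changes each entry of $Z$ and of $\Gamma(Z)$ by $O(1/C)$ in $L^2$.*

*(d) $\mathbb E_sM_{SS'}^2\lessapprox\mathbf 1_{S^*}^\top V\mathbf 1_{S'^*}+K^6/C\lessapprox C^{-1/2}$, where $V=C^{-2}\kappa^{\circ2}+C^{-3/2}H$ has row sums $\lessapprox C^{-3/2}$ on $R^*$.*

*Proof.* (a) By Lemma 2(a),
$$|\mathbb E_s\Gamma(Y)_{SS'}|\lesssim\beta^2\sum_{r\in S^*,\,r'\in S'^*}a_{S,r}a_{S',r'}\kappa_{rr'}^{j+1}.$$
For $S=S'$, order each pair so that $p_{r'}\ge p_r$, and use $a_{S,r'}\lesssim p_{r'}/p_r$. By the definition of $a_{S,r}$, the sum is $O(C)$. So $\tau\le1+O(c_0^2\ln C)$.

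(b) The same display, step 2 and $\Pi\preceq N^2$ give $\Pi_{SS}\lesssim K^2C^{-1/2}$. This bounds all entries of $\Pi$. Let $t_{S,r}=\sum|\Pi_{SS'}|$ over unfrozen $S'$ with $r\in S'^*$. There are at most $2K$ terms, and $\|t_S\|_2^2\le2KC\,\Pi_{SS}$.

(c) Lemma 2(b) gives $\|Z(S,T)\|_\ell^2\lesssim\Lambda\beta^2(C^{8\gamma}L+K^6)$, so $\|Z(S,T)\|_\ell\le C^{-\gamma}\eta$. It also gives $\sum_Tx_T\|Z(S,T)\|_\ell^2\lessapprox1$. The first bound implies $\|(Z-Z')(S,T)\|_4\le C^{-2}\|Z(S,T)\|_\ell$. Hölder's inequality proves the claim.

(d) By (b), the coefficient of $s_1s_2$ in $\Gamma(Z)_{SS'}$ is $O(\beta^2\kappa_{12}(\mathbf 1_{S^*}+t_S)_1(\mathbf 1_{S'^*}+t_{S'})_2)$. Apply Lemma 2(c).

Without the $t$-terms, the squared coefficients give the first part of $V$. The vector $d$ is bounded by $O(\beta^2)$ times $H\mathbf 1_{S'^*}$ restricted to $S^*$, plus the symmetric term. By (7) and (8), $d^\top\kappa d\lesssim\beta^4\Lambda L\,\mathbf 1_{S^*}^\top H\mathbf 1_{S'^*}$, which gives the second part.

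The $t$-terms add $\lessapprox K^6C^{-3/2}$ to the sum of squares. They add to $d$ a vector of norm $\lessapprox\beta^2K^3$, which contributes $\lessapprox K^6/C$ because $\|\kappa\|\le C$. Finally use (c). The row sums of $V$ follow from (7) and the definition of $R^*$. □

#### 4.4.2 Approximation Analysis

Fix a request $r$. Let $\hat y_w$ be the fraction of the rows of $w$ that contain $r$. Put $\hat q=\sum_w\hat y_w^2$ and $f_0=\prod_w(1-\hat y_w)$. Let $\mathcal E$ be the event $\sum_w\hat y_w\le2$. On $\mathcal E$, at most $2K$ vehicles have $\hat y_w>0$.

For a row $S$ of $w$ and a column $T$ of $v$, define
$$\alpha_S=\frac{\mathbf 1[r\in S]-\hat y_w}{K(1-\hat y_w)},\qquad\bar\alpha_S=\frac{\mathbf 1[r\in S]+\hat y_w}K,\qquad b_T=\frac{\mathbf 1[r\in T]-y_{vr}}{1-y_{vr}},$$
$$\zeta_S=-(1-1/e)\sum_Tx_Tb_TZ'(S,T),\qquad\mathcal M={\sum}'\bar\alpha_S\bar\alpha_{S'}M_{SS'}^2 .$$
Here $\sum'$ runs over unordered pairs of rows of different vehicles, and $\alpha_S=0$ if $\hat y_w=1$. On the rows of $w$, the vector $\alpha$ has sum 0 and $\ell_1$-norm at most $2\hat y_w$. Also $f_0|\alpha_S|\le\bar\alpha_S$, and $f_0|\alpha_S\alpha_{S'}|\le\bar\alpha_S\bar\alpha_{S'}$ for different vehicles.

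**Lemma 6.** *Fix the partition, rows and signals, and assume $\mathcal E$. Then $A\cup B$ misses $r$ with probability at most*
$$u_r^Bf_0\Big(1+\tfrac12\sum\alpha_S\zeta_S+\tfrac14{\sum}'\alpha_S\alpha_{S'}M_{SS'}\Big)+O(\mathrm{Err}),\tag{9}$$
*where both sums use only calm vehicles, and*
$$\mathrm{Err}=K\sum\bar\alpha_S\zeta_S^2+K^{10}\mathcal M+K^2\eta^2q_r+\tau\eta^2\hat q+\eta\sqrt{\tau q_r\hat q}+C^{-2/3}.$$

*Proof.* The claim is trivial if $f_0=0$. It is also trivial if $K^{10}\mathcal M\ge1$, since the two sums contribute $O(\eta+\sqrt{\mathcal M})$. So assume neither holds. Consider only calm vehicles with $\hat y_w>0$. Their rows have $\bar\alpha_S\ge K^{-2}$, so all entries of $M$ among them are at most $K^{-3}$ in absolute value.

*(1) Joint moments.* Let $\sigma_k$ be the $k$-th elementary symmetric polynomial, and let $\mathbb E_v$ average over one pair of $v$. For a list $(S_a)$ of at most $4K$ rows, write $\xi=(\xi_{S_a})_a$, $\Phi=\prod_a(1+\xi_{S_a})$ and $m_v=\mathbb E_v\Phi$. Vehicle $v$ contributes the factor $e^{m_v-1}$ to $\mathbb E\prod_a\omega_{S_a}$.

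Odd terms of $m_v$ vanish by symmetry. The quadratic terms sum to $\sum_{a<b}\Gamma(Z')_{S_aS_b}$. Also $\sum_v\mathbb E_v|\sigma_k(\xi)|\lesssim K^2\tau(8K\eta)^{k-2}$ for $k\ge2$. Including the Gaussian factor,
$$\mathbb E\prod_a\omega_{S_a}=\exp\Big(\sum_{a<b}\big(\tau\mathbf 1[S_a=S_b]+M_{S_aS_b}\big)+\sum_v\mathbb E_v\sigma_4(\xi)+O(C^{-2/3})\Big).\tag{10}$$

Now condition on $B$ missing $r$. Summing over the Poisson count of each $v$ shows that (10) is multiplied by $\prod_v\big(1-\frac{1-e^{-m_v}}{m_v}\mathbb E_v[b_T\Phi]\big)$. We have $\mathbb E_vb_T=0$, $\mathbb E_v|b_T|=2y_{vr}$ and $m_v=1+O(K^2\eta^2)$. Thus this multiplier equals
$$1-\sum_a\zeta_{S_a}-(1-1/e)\sum_v\mathbb E_v[b_T\sigma_2(\xi)]+O\Big(K\sum_a\zeta_{S_a}^2+K^2\eta^2q_r+C^{-2/3}\Big).\tag{11}$$

*(2) The test $\bar\omega_w\le2$.* Generate the pairs by Poisson processes and $\chi$ by Brownian motion on $[0,1]$. Then $\bar\omega_w$ is a martingale with jumps at most $2\eta\sup\bar\omega_w$. Its predictable quadratic variation is at most $(\tau+1)K^{-2}\sum_{S\in w}\sup\omega_S^2$.

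The Burkholder–Rosenthal inequality [15] bounds the $L^\ell$-norm of a centered martingale by $O_\ell(1)$ times the sum of the $L^\ell$-norms of its largest jump and of the square root of this variation. With Doob's inequality, (10) and Lemma 5(a), it gives
$$\|\bar\omega_w-1\|_\ell\lesssim(\sqrt{\tau/K}+\eta)e^{\ell\tau/2}\lesssim K^{-1/4}.$$
So some test fails with probability $O(KC^{-3})$.

If no test fails, $A$ misses $r$ with probability
$$f=f_0\prod_w\Big(1-\tfrac12\sum_{S\in w}\alpha_S\omega_S\Big).$$
Expand $f^2$ using (10). Each repeated row costs a factor $e^\tau$, and $(1-\hat y_w)^2\sum_{S\in w}\alpha_S^2\le\hat y_w/K$. Hence $\mathbb Ef^2\lesssim\prod_w(1+e^\tau\hat y_w/K)\lesssim1$. By Cauchy–Schwarz, using $f$ regardless of the tests costs $O(1/C)$.

*(3) Expansion.* Expand $f$ into products with at most one row per vehicle, and insert (10) times (11). The absolute coefficients of $f/f_0$ sum to at most $e^2$. Since $\sum_{S\in w}\alpha_S=0$, an explicit term survives only if it depends on every row of its product. Put $z_w=\sum_{S\in w}\alpha_S\xi_S$. Bounding cross terms by squares, we obtain (9) with the additional terms
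$$-\tfrac14(1-1/e)\sum_v\mathbb E_v[b_T\sigma_2(z)]+\tfrac1{16}\sum_v\mathbb E_v\sigma_4(z)$$
inside the parentheses.

We have $|z_w|\le4\eta\hat y_w$. Since $\Gamma(Z')=\bar\Gamma+M$ and $\bar\Gamma\preceq\tau I$, we also have $\sum_v\mathbb E_v[(\sum z_w)^2+\|z\|^2]\lesssim\tau\hat q$. Hence
$$F:=\sum_v\mathbb E_v\big(|\textstyle\sum z_w|+\|z\|\big)^4\lesssim\tau\eta^2\hat q.$$
By Newton's identities, the $\sigma_4$-term is $O(F)$. For the other term,
$$-b_T\sigma_2(z)\le\mathbf 1[r\in T]\,\|z\|^2+y_{vr}\big(\textstyle\sum z_w\big)^2.$$
By Cauchy–Schwarz, its total is at most $O(\eta^2\hat q+\sqrt{q_rF})$. Both bounds are $O(\mathrm{Err})$. □

**Lemma 7.** *The multiplicative response has gain $\Omega(g)$.*

*Proof.* Multiply (9) by $U_r$, take expectations, and average over $r$. By Chernoff's bound, $\mathcal E$ fails with probability $e^{-\Omega(K)}$. All estimates below are restricted to $\mathcal E$. The constant term contributes at most $u_r\le e^{-y_r}$.

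*(1) Error terms.* Different vehicles draw their rows independently, and
$$\mathbb E\sum_{\text{rows }S\text{ of }w}\bar\alpha_S\mathbf 1[r'\in S]\le2\rho^w_{rr'}+y_{wr}y_{wr'},\qquad\mathbb E\hat q\le q_r+1/K.\tag{12}$$
Put $\psi_r=C^{-1}\sum_{r'\in R^*}\kappa_{rr'}^3$. Then $\langle\psi\rangle=\langle\mathbf 1_{R^*}h(3)\rangle/C\le C^{-1/2-\delta}$.

Up to clipping, $\zeta_S$ has coefficients $O(\beta\kappa_{rr'}(\mathbf 1_{S^*}+t_S)_{r'})$. Lemma 2(b), Lemma 5 and (12) give
$$\mathbb E\sum\bar\alpha_S\zeta_S^2\lessapprox\psi_r+K^6/C,\qquad\mathbb E\mathcal M\lessapprox\kappa_r^\top V\kappa_r+K^6/C\lessapprox C^{-1/2}\varepsilon_r+K^6/C.$$
Since $\langle q\rangle\le\langle\varepsilon\rangle\le g$, we obtain $\langle\mathbb E\,\mathrm{Err}\rangle\lessapprox(CK)^{-1/2}$. This is $o(g)$ by the choice of $\gamma$.

*(2) Calmness.* Given the rows, Lemma 5(d) and Markov's inequality show that some vehicle with $\hat y_w>0$ fails to be calm with probability at most $\pi\lessapprox K^9C^{-1/2}$. Extending the sums in (9) to all vehicles costs $O(\eta\pi+\sqrt{\pi\,\mathbb E\mathcal M})$, which is $o(g)$ on average. By Lemma 5(c), we may also replace $Z'$ by $Z$.

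*(3) Pair term.* Now $\mathbb E_s[U_rM_{SS'}]=\mathrm{Cov}(U_r,\Gamma(Z)_{SS'})$. Apply Lemma 2(c) and (12). The part without $t$-terms is at most a constant times
$$\beta^2\sum_{1,2\in R^*}\kappa_{r1}\kappa_{r2}(\kappa_{r1}+\kappa_{r2})H_{12}+\beta^2\Lambda^2\lessapprox\psi_r+1/C.$$
The $t$-terms add $\lessapprox\beta^2K^3C^{-1/2}\|\kappa_r\|\sqrt C\lessapprox K^3\sqrt{\varepsilon_r/C}$. Both have average $o(g)$.

*(4) Linear term.* It remains to show that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,u_r^Bf_0\sum_{S,T}\alpha_Sx_Tb_T\,\mathbb E_s[U_rZ(S,T)]\Big]\tag{13}$$
has average $\Omega(\beta)$. Expand $Z(S,T)$ in the signals $s_{r'}$, $r'\in R^*$, and apply Lemma 2(a). By (7), $\sum_{r'\in R^*}\kappa_{rr'}^{j-1}\le\Lambda$. Each of the following parts carries a further factor $O(1/K)$:

- The part from $\Pi Y$ carries $\|t_S\|_\infty$.
- Columns missing $r$, and the error in Lemma 2(a), carry $\nu_{rr'}\le\sqrt{q_{r'}}$.
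- Rows missing $r$ carry at most $\nu_{rr'}+1/K$ in expectation.

Together they cost $O(\beta\Lambda/K)=o(g)$. What remains is a sum of nonnegative terms with $r\in S\cap T$. We retain those with $r\in S^*$.

Condition on the partition and on one given draw being $S$. The sum tested in step 2 has mean at most $2K\beta^4\mathbf 1_{S^*}^\top H\kappa H\mathbf 1_{S^*}\le2K\beta^4CL\lessapprox KC^{-1/2}$. Also $\mathbb E\hat q=o(1)$. By the Markov and Chernoff bounds, with probability $1-o(1)$ the row is unfrozen, $\mathcal E$ holds, and all $\hat y_w\le1/2$. In that case $u_r^Bf_0\ge1/64$.

For $r'\in S^*$, (8) shows that the columns $T\ni r'$ with $|S^*\cap T|>C^{8\gamma}L$ have mass $O(C^{-8\gamma})$. So the $p_r$-weighted sum of the retained terms is at least a constant times
$$\beta\,\mathbb E\sum_{w\in A}\sum_{S\in w}x_S\sum_{r,r'\in S^*}p_ra_{S,r'}\big(\rho^B_{rr'}-O(C^{-8\gamma})\big)\prod_{i=1}^j\rho_{rr'}^{G_i}.$$
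Average over the partition using (4). By the definition of $a_{S,r'}$,
$$\sum_{r,r'\in S^*}p_ra_{S,r'}\kappa_{rr'}^{j+1}=\sum_{r'\in S^*}p_{r'}.$$
Relative to this sum, the $C^{-8\gamma}$-term is $O(C^{-\gamma})$, because $h_{r'}(j)\le C^{7\gamma}$. The $\mu$-term of (4) is $O(C^{1-(j+1)/5})$. By (8), the average of (13) is $\Omega(\beta)$. □

### 4.5 Rounding-based Approximation Solution

**Algorithm Details.** Solve the LP. Run the baseline, the linear responses of Lemma 4 and, when $C$ is large and case (ii) holds, the multiplicative response. Resolve overlaps as in Sec. 3.1 and return the best plan.

**Complexity Analysis.** The LP and all matrices have polynomial size. The values $\mathbb E_ss_rs_{r'}$ follow from the product formula in the proof of Lemma 2. After adding 1 to $\tau$, the eigenvalue cutoff may be placed anywhere in $[1,2]$, and hence in an inverse-polynomial spectral gap. Polynomial precision then suffices for $\Pi$ and for sampling.

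**Theorem 3.** *There is an absolute constant $c>0$ such that, for every fixed $C\ge2$ and monotone fares, this polynomial-time algorithm has expected revenue at least*
$$\Big(1-\frac1e+c\sqrt{\frac{\ln C}C}\Big)LP\ \ge\ \Big(1-\frac1e+c\sqrt{\frac{\ln C}C}\Big)OPT .$$

*Proof.* For $C$ above an absolute constant, Lemmas 4 and 7 give a rounding with gain $\Omega(g)$. For smaller $C$, the gain $\Omega(1/C)$ of Lemma 4 is already $\Omega(g)$. Every rounding used selects $S$ with probability at most $2x_S$, so Lemma 1 applies. □

## 5. RELATED WORK

**Assignment in ridesharing.** We take the problem and the two-phase framework from Zeng et al. [1], and the configuration LP from Fleischer et al. [2]. Gu and Liang [3] use that LP to obtain $1-1/e$ in a ridesharing model. Feige and Vondrák [9] exceed $1-1/e$ for knapsack constraints and for submodular valuations with demand queries. The feasible groups of a vehicle need not have either structure.

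**Coverage with small sets.** For maximum coverage with one cardinality budget and sets of size at most $C$, the results of Bhore, Chan and Manurangsi [8] give $1-1/e+\Omega(1/C^2)$. Theorem 3 has a larger additive term, one budget per vehicle, and option-dependent values. The idea of fixing some variables at random and letting the rest respond appears in the work of Barak et al. [7] on bounded-degree constraint satisfaction.

**Local search.** Large exchanges come from set packing [10, 11]. Searching with a modified objective follows Berman [12] and Filmus and Ward [13]. Theorem 2 combines these ideas through the head of each group.

## 6. CONCLUSION

For fixed capacity $C$ and monotone fares, the best polynomial-time ratio for SRPQ is $1-1/e+\Theta(\sqrt{\ln C/C})$ unless NP = RP. The constant in Theorem 3 is far too small to matter in practice, and we report no experiments. The numerical improvements are those of Theorem 2: $3/4-\epsilon$ for two seats and $2/3-\epsilon$ for three. The exact thresholds for individual capacities remain open.
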